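# A Short Proof for Learning Horn Formulas Over Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hermann and Salzer construct a Horn formula over a chain of $n$ values that accepts a set $T$ of positive examples and rejects a set $F$ of negative ones. For $\ell$ variables this takes time $O(|F|\,|T|\,\ell^2\log n)$, provided that no negative example is a coordinatewise minimum of positive ones. We prove this theorem from two elementary observations, with no preliminary closure test and no separate treatment of negative and definite clauses. The proof also covers their printed algorithm, after one boundary case is corrected. The same argument shows that the offline time bound holds online, and that a variant computes the same formula in time $O(|F|\,|T|\,\ell\log n)$ in both settings.

**2012 ACM Subject Classification** Theory of computation → Theory and algorithms for application domains

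**Keywords and phrases** Horn clauses, signed logic, finite domains, learning from examples, offline algorithms, online algorithms.

## 1 Introduction and Summary of Results

Valiant [12] learned Boolean formulas by listing clauses and discarding those that a positive example refutes. Angluin, Frazier, and Pitt [1] learned Horn formulas from queries, using negative examples to supply the clauses. The problem of fitting a Boolean Horn formula to given examples is solvable in polynomial time; see Boros, Ibaraki, and Makino [3]. These results on Horn formulas rest on closure under intersection, which goes back to McKinsey [11]. Jeavons and Cooper [8] and Gil et al. [4] developed the corresponding theory for ordered domains.

Hermann and Salzer [5] solve the fitting problem over finite chains. Their main result [5, Theorem 5] is an offline algorithm with running time $O(|F|\,|T|\,\ell^2\log n)$, which succeeds when $F$ avoids the closure of $T$ under minimum. For their online algorithm they prove the bound $O(|F|\,|T|^2\,\ell^2\log n)$.

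The usual argument starts from the minimum of all positive examples above a negative example $f$, called the *guard* in [5]; compare the Boolean treatments [2, 9]. One shows that $f$ lies in the closure exactly when it equals its guard. If there are no positive examples above $f$, a negative clause is used. Otherwise one picks a coordinate where the guard exceeds $f$ and verifies a definite clause. The proof in [5] also invokes the characterization of Horn relations from [4].

Our proof needs neither the guard, nor its membership criterion, nor the characterization, and it has no such cases. One constant extra coordinate puts all clauses tried for $f$ into a single family, whose falsifying vectors are described by one formula, (1) below. If the positive examples refute the whole family, the minimum of the refuting examples is $f$. Together with the preservation of Horn clauses under minimum, this proves the offline theorem (Theorem 3). The online theorem and sharper time bounds follow by counting (Theorems 5 and 6).

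Both observations are known in the Boolean case. Intersecting counter-models is McKinsey's idea, and the candidate clauses are the chain version of those in [1]. The closest statement is by Blum et al. [2, Section 4.1], who note that once all Horn rules for a negative example are refuted, it is an intersection of positive examples. They use this alongside the guard and a two-case definition of their rules. A related description of the Boolean closure by $\ell+1$ conditions is given in [10, Theorem 5]. The simplification offered here lies in removing everything else from the proof, and we claim no new combinatorial principle.

All comparisons refer to the manuscript [5]. We have not seen the full text of its authors' conference paper [6], and we claim no priority for the sharper bounds.

## 2 Preliminaries

Fix $D=\{0,\dots,n-1\}$ and variables $x_0,\dots,x_{\ell-1}$, where $n\ge2$ and $\ell\ge1$. For $d\in D$, the literal $x_j\ge d$ is *positive* and the literal $x_j\le d$ is *negative*. A *Horn clause* is a possibly empty disjunction of literals, at most one of them positive. A *Horn formula* is a conjunction of Horn clauses.

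Assignments are vectors $m\in D^\ell$, with $m[j]$ the value of $x_j$. The order $\succeq$ and the operation $\min$ act coordinatewise. We write $T\models\varphi$ if every vector of $T$ satisfies $\varphi$. The *Horn closure* $\mathrm{HC}(T)$ is the least superset of $T$ closed under $\min$.

**Problem:** LEARN_HORN_FORMULA
**Input:** Sets $F,T\subseteq D^\ell$.
**Output:** A Horn formula $\varphi$ with $T\models\varphi$ and $f\not\models\varphi$ for all $f\in F$, if one exists.

As in [5], an operation on domain values costs $O(\log n)$, and we do not charge for the length of indices and pointers. In time bounds, an empty set counts as having size one.

## 3 Horn Closure

We need only the easy half of the classical correspondence between Horn formulas and closed sets.

▶ **Lemma 1.** *If $\varphi$ is a Horn formula and $T\models\varphi$, then $\mathrm{HC}(T)\models\varphi$.*

**Proof.** If $\min(m,m')$ falsifies a Horn clause, then both $m$ and $m'$ falsify its negative literals, and a positive literal $x_i\ge d$ is falsified by whichever of them is smaller at $i$. So the models of $\varphi$ are closed under $\min$. ◀

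## 4 Candidate Clauses and Disjoint Sets

Let $I=\{-1,0,\dots,\ell-1\}$, and put $m[-1]=n-1$ for every vector $m$. The *candidates* of $f\in D^\ell$ are the Horn clauses

$$c_{f,i}\;=\;(x_i\ge f[i]+1)\;\vee\;\bigvee_{j=0}^{\ell-1}(x_j\le f[j]-1)\qquad(i\in I).$$

Literals whose bound lies outside $D$ are always false and are omitted. In particular, $x_{-1}$ never occurs. A vector $m$ falsifies the negative literals exactly when $m\succeq f$, and it falsifies the positive one exactly when $m[i]\le f[i]$. Hence

$$m\not\models c_{f,i}\quad\Longleftrightarrow\quad m\succeq f\ \text{ and }\ m[i]=f[i].\tag{1}$$

In particular, $f$ falsifies all of its candidates.

▶ **Lemma 2.** *If $T$ satisfies no candidate of $f$, then $f\in\mathrm{HC}(T)$.*

**Proof.** For each $i\in I$, choose $t_i\in T$ falsifying $c_{f,i}$. By (1), $t_i\succeq f$ and $t_i[i]=f[i]$, so $f=\min_{i\in I}t_i$. ◀

## 5 Learning Horn Formulas Offline

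The algorithm keeps, for each negative example, the first candidate that the positive examples satisfy.

**Algorithm 1** Learn Horn Formula
**Input:** Sets $F,T\subseteq D^\ell$.
**Output:** A solution of LEARN_HORN_FORMULA, or *fail*.

```
1: φ ← true
2: for all f ∈ F do
3:     search for the least i ∈ I with T ⊨ c_{f,i}
4:     if there is none then return fail
5:     φ ← φ ∧ c_{f,i}
6: return φ
```

▶ **Theorem 3.** *Algorithm 1 runs in time $O(|F|\,|T|\,\ell^2\log n)$. If $\mathrm{HC}(T)\cap F=\emptyset$, it returns a Horn formula $\varphi$ with $\mathrm{HC}(T)\models\varphi$ and $f\not\models\varphi$ for all $f\in F$. Otherwise it fails, and the problem has no solution.*

**Proof.** If $\mathrm{HC}(T)\cap F=\emptyset$, every search succeeds by Lemma 2. Each $f\in F$ falsifies its own clause, and $T\models\varphi$ gives $\mathrm{HC}(T)\models\varphi$ by Lemma 1.

If $f\in\mathrm{HC}(T)\cap F$, then by Lemma 1 no Horn formula satisfied by $T$ is falsified by $f$. So there is no solution, and the search for $f$ fails.

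The algorithm evaluates at most $(\ell+1)|F|$ clauses on $|T|$ vectors each, at a cost of $O(\ell\log n)$ per evaluation. ◀

This completes the proof of the main theorem. It remains to match Algorithm 1 with the pseudocode in [5], which contains an additional closure test. For each $f$, that test starts from $u=(n-1,\dots,n-1)$, takes the minimum with every $t\in T$ such that $t\succeq f$, and aborts if the result is $f$.

As printed, the test always aborts on $f=u$. This is wrong for $n=2$, $\ell=1$, $T=\{0\}$, and $F=\{1\}$, where $x_0\le0$ is a solution. Starting from $(n,\dots,n)$, as the online algorithm of [5] does, repairs it.

▶ **Corollary 4.** *Suppose that $u\notin F$, or that the closure test starts from $(n,\dots,n)$. Then Algorithm 3 of [5] has the same result as Algorithm 1, reading its output $\bot$ on abortion as fail, and obeys the same time bound.*

**Proof.** That algorithm tries $c_{f,-1},c_{f,0},\dots$ in this order. It skips the indices $i\ge0$ with $f[i]=n-1$, whose candidates equal the already rejected $c_{f,-1}$. So it selects the same clauses.

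The starting vector of the test lies above all of $D^\ell$ and differs from $f$. Thus, if the test aborts, $f$ is the minimum of a nonempty subset of $T$, and our search fails by Lemma 1. Conversely, if our search fails, the vectors $t_i$ in the proof of Lemma 2 make the test abort. Each test costs $O(|T|\,\ell\log n)$. ◀

## 6 Learning Horn Formulas Online

Now labelled examples arrive one at a time, and $F$ and $T$ denote the sets received so far. We assume that no labelled example is repeated. A binary trie can filter out repetitions in time $O(\ell\log n)$ per input vector.

The online learner runs Algorithm 1 with interruptions. For a new negative example, it performs the search on line 3. For a new positive example $t$, it evaluates each current clause $c_{f,i}$ on $t$. If the clause is falsified, it resumes the search for $f$ at $i+1$. It stops as soon as a search fails.

▶ **Theorem 5.** *After each step, the online learner has the same result as Algorithm 1 on $(F,T)$. A negative example takes time $O(|T|\,\ell^2\log n)$. A positive example takes time $O(|F|\,|T|\,\ell^2\log n)$, and this also bounds the entire run.*

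**Proof.** A rejected candidate stays rejected as $T$ grows, so the clause held for $f$ is always its first candidate satisfied by $T$. A negative example causes one search, which gives the first bound.

During the whole run, a candidate is evaluated on the positive examples known when the search reaches it, and then on newcomers until it is rejected. It therefore meets each positive example at most once. So there are at most $(\ell+1)|F|\,|T|$ evaluations in total. ◀

Algorithms 4–6 of [5] perform these same searches. They also update the repaired closure test incrementally, at a cost of $O(\ell\log n)$ per pair $(f,t)$. (The condition on line 3 of their Algorithm 6 should read $t\succeq f$, as in their text.) Up to the first failure, Theorem 5 therefore applies to them too. This proves [5, Theorem 6] and removes a factor $|T|$ from [5, Corollary 7].

Formula (1) saves a further factor $\ell$, because it evaluates all candidates of $f$ on $t$ at once.

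▶ **Theorem 6.** *The result of Algorithm 1 can be computed, offline or online, in total time $O(|F|\,|T|\,\ell\log n)$. Online, a negative example takes time $O(|T|\,\ell\log n)$ and a positive example takes time $O(|F|\,\ell\log n)$.*

**Proof.** For each $f\in F$, keep a set $A_f$, initially $I$, as a bit array. Process each pair $(f,t)\in F\times T$ once, when both members are known: if $t\succeq f$, delete from $A_f$ all $i$ with $t[i]=f[i]$. By (1),

$$A_f=\{\,i\in I\mid T\models c_{f,i}\,\}.$$

Fail if some $A_f$ is empty, and otherwise hold the clause $c_{f,\min A_f}$ for each $f$. Initializing a set or processing a pair takes time $O(\ell\log n)$, including the rewriting of the clause. ◀

## 7 Concluding Remarks

Learning a Horn formula over a chain amounts to trying $\ell+1$ clauses for each negative example $f$. Either the positive examples satisfy one of them, or at most $\ell+1$ positive examples have minimum $f$ and certify that no solution exists. This alternative does not depend on the order of arrival, so the offline and online problems share one proof and the same overall time bound.

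## References

[1] Dana Angluin, Michael Frazier, and Leonard Pitt. Learning conjunctions of Horn clauses. *Machine Learning*, 9:147–164, 1992.

[2] Sophie Blum, Raoul Koudijs, Ana Ozaki, and Samia Touileb. Learning Horn envelopes via queries from language models. arXiv:2305.12143, 2023.

[3] Endre Boros, Toshihide Ibaraki, and Kazuhisa Makino. Error-free and best-fit extensions of partially defined Boolean functions. *Information and Computation*, 140(2):254–283, 1998.

[4] Àngel J. Gil, Miki Hermann, Gernot Salzer, and Bruno Zanuttini. Efficient algorithms for description problems over finite totally ordered domains. *SIAM Journal on Computing*, 38(3):922–945, 2008.

[5] Miki Hermann and Gernot Salzer. Learning Horn formulas from positive and negative examples over chains by offline and online algorithms. Manuscript.

[6] Miki Hermann and Gernot Salzer. Efficient learning of Horn formulas over finite totally ordered domains. In *Multi-disciplinary Trends in Artificial Intelligence (MIWAI 2025), Part II*, pages 80–92. Springer. doi:10.1007/978-981-95-4960-3_7.

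[7] Alfred Horn. On sentences which are true of direct unions of algebras. *Journal of Symbolic Logic*, 16(1):14–21, 1951.

[8] Peter G. Jeavons and Martin C. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79(2):327–339, 1995.

[9] Henry Kautz, Michael Kearns, and Bart Selman. Horn approximations of empirical data. *Artificial Intelligence*, 74(1):129–145, 1995.

[10] Roni Khardon. Translating between Horn representations and their characteristic models. *Journal of Artificial Intelligence Research*, 3:349–372, 1995. arXiv:cs/9512105.

[11] J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *Journal of Symbolic Logic*, 8:61–76, 1943. See also [7].

[12] Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
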